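# Greedy Selection for Randomly Deployed Sensor Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network with several classes of sensors often has to activate a prescribed number of sensors from each class. For a monotone submodular metric, the joint greedy algorithm guarantees only 50% of the optimum when the classes can be placed adversarially. We ask what it guarantees in expectation when the classes are placed uniformly at random. We assume that the metric and the tie-breaking rule depend only on the locations. The benchmark is the best set of $M$ locations chosen without class constraints, where $M$ is the total quota. For all class sizes and quotas, we determine the worst-case ratio up to an additive $O(M^{-1/6})$. The formula reveals a threshold. If there are $o(M)$ classes and the fractions selected from them differ by a factor of at most two, the algorithm achieves $1-1/e-o(1)$, as though there were no quotas. The factor two cannot be increased, even against the quota-constrained optimum. If the fractions are equal, the ratio is at least $0.5838\ldots$ for any number of classes and any $M$, and this constant is sharp.

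## I. INTRODUCTION

Large sensor networks are frequently assembled from subnetworks that have different owners, power supplies, or communication links. Each subnetwork can then afford only a fixed number of active sensors, while the quality of the measurements depends on the active locations of the whole network.

Majumder, Pillai, and Mulleti [1] treat such constraints with joint greedy selection (JGS), which repeatedly adds the best sensor from a class whose quota is unfilled. Without classes, greedy selection achieves $1-1/e\approx63\%$ of the optimum for monotone submodular metrics [2]. With classes, the guarantee falls to $50\%$ [1], [3]. For two classes, [1] gives a second bound in terms of the iteration at which the first quota fills. It approaches $63\%$ when that iteration comes at the very end and the filled quota is much smaller than the other.

The Monte Carlo experiments of [1] differ from this analysis in one respect: they assign the classes to the locations at random. In those experiments JGS performs almost as well as greedy selection without quotas. This suggests a question. *Under random deployment, how unequal can the quotas be before JGS loses the guarantee of the unconstrained greedy algorithm?*

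Earlier work improves on $50\%$ in other ways. One approach changes the algorithm. Continuous greedy [4], non-oblivious local search [5], and a recent Poisson process method [6] reach essentially $1-1/e$ of the constrained optimum for every deployment. Block greedy selection [7] interleaves the classes in proportion to their quotas, and visiting the classes in random order gives $0.5096$ [8]. Another approach restricts the metric, through its curvature [9] or a random coverage model [10]. Rubinstein and Zhao [11] keep the metric arbitrary and randomize a single cardinality constraint.

The model closest to ours is the random assignment model for matroid secretary problems, in which additive weights are permuted at random over a matroid. Soto [12] expresses the expected greedy value in that model through the expected ranks of random sets. We use the same quantities. With a submodular metric, however, the order in which locations are considered depends on earlier outcomes, and accepting one location can reduce the value of the others. To our knowledge, the ratio of the greedy algorithm in this setting has not been determined before.

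Our contributions, for monotone submodular metrics that depend only on locations, are as follows.

- We give a formula for the worst-case ratio of JGS against the unconstrained optimum. It holds for all class sizes and quotas, with error $O(M^{-1/6})$.
- For $o(M)$ classes, we find the sharp asymptotic guarantee as a function of the disparity between the selected fractions. It equals $1-1/e$ precisely up to disparity two. Beyond two, JGS can also fall below $1-1/e$ of the constrained optimum.
- For any number of classes, we prove a sharp constant with no error term. It is $0.5838\ldots$ for equal fractions, and exceeds $1/2$ if every fraction is less than $1/\ln2$ times the overall fraction.

Section II defines the problem, and Section III recalls the bounds for a fixed deployment. Section IV states and discusses the guarantees. Section V examines the scope of the model, and Section VI concludes. The proofs are in the appendices.

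We write $\mathcal N=\{1,\ldots,N\}$, $x^+=\max(x,0)$, and $\mathcal C(v\mid\mathcal T)=\mathcal C(\mathcal T\cup\{v\})-\mathcal C(\mathcal T)$.

## II. PROBLEM DEFINITION

A *network* is specified by class sizes $N_1,\ldots,N_L$ and quotas $1\le M_i\le N_i$. Put $N=\sum_iN_i$ and $M=\sum_iM_i$. We call $M_i/N_i$ the *rate* of class $i$. A *deployment* is a partition of the locations $\mathcal N$ into sets $\mathcal S_i$ of sizes $N_i$, drawn uniformly at random.

The metric $\mathcal C$ is a normalized, non-decreasing, submodular function on subsets of $\mathcal N$. It is fixed before the deployment is drawn. Given the deployment, the selection problem of [1] is

$$\max_{\mathcal T\subseteq\mathcal N}\ \mathcal C(\mathcal T)\quad\text{subject to}\quad|\mathcal T\cap\mathcal S_i|=M_i,\quad i=1,\ldots,L.\tag{P1}$$

Let $\mathcal T_{OPT}$ solve (P1), and let $\mathcal T^*$ be the output of JGS. We use the benchmark $\mathcal C_{\max}=\max_{|\mathcal O|=M}\mathcal C(\mathcal O)$ and study

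$$\mathcal R=\inf_{\mathcal C:\ \mathcal C_{\max}>0}\frac{\mathbb E\,\mathcal C(\mathcal T^*)}{\mathcal C_{\max}}.$$

Since $\mathcal C_{\max}\ge\mathcal C(\mathcal T_{OPT})$ for every deployment, each lower bound on $\mathcal R$ is also a guarantee for (P1).

## III. GREEDY SELECTION FOR A FIXED DEPLOYMENT

Call a class *open* while its quota is unfilled, and *closed* afterwards. JGS starts from $\mathcal T=\varnothing$. In each of $M$ iterations, it adds the unselected location of an open class that maximizes $\mathcal C(v\mid\mathcal T)$. Throughout the paper, ties go to the smallest location index.

The classical analyses rest on the inequality

$$\mathcal C(\mathcal O)\le\mathcal C(\mathcal T)+\sum_{v\in\mathcal O\setminus\mathcal T}\mathcal C(v\mid\mathcal T).\tag{1}$$

If the first class closes at iteration $m_s$, then (1) gives the ratio $1-(1-1/M)^{m_s}$, as in [2] and [1, Lemma 1]. For two equally large classes with equal quotas, random deployment makes $m_s=M-o(M)$ with high probability, so this already yields $1-1/e-o(1)$.

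Unequal rates require more. For two equally large classes with quotas $M/3$ and $2M/3$, the first class closes near iteration $2M/3$, and half of the network becomes unavailable. Both the bound above and the two-class bound of [1] then fall below $1/2$ for large $M$. We will see that the guarantee is nevertheless $1-1/e-o(1)$.

## IV. JOINT GREEDY SELECTION UNDER RANDOM DEPLOYMENT

### A. Inspection Form of the Algorithm

JGS can be run without looking at the classes in advance. At step $j=1,\ldots,N$, take the uninspected location $v_j$ of largest gain and reveal its class. Accept it if the class is open, and reject it otherwise. A rejected location never becomes feasible again, so the accepted set is $\mathcal T^*$.

The location $v_j$ is determined by the classes revealed earlier. Hence, for every metric, the revealed classes form a uniformly random arrangement of the $N$ class labels.

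Let $X_j$ indicate acceptance at step $j$, and let $\mathbb E_j$ denote expectation given the first $j-1$ labels. Define

$$q_j=\mathbb E_jX_j,\qquad R_j=\sum_{l\le j}X_l,\qquad g(j)=\mathbb ER_j,$$

with $X_j=q_j=0$ for $j>N$. The unrevealed labels are exchangeable and classes never reopen, so

$$\mathbb E_jq_{j+1}\le q_j.\tag{2}$$

In particular, $g$ is concave. It depends only on the network: $g(j)=\sum_i\mathbb E\min(M_i,Y_{ij})$, where $Y_{ij}$ is the hypergeometric number of labels $i$ among the first $j$.

### B. Performance Guarantee

For $0\le x\le y\le1$, put $H(x,y)=e^{-x}(1+x-y)$, and define

$$\alpha=1-\max_{0\le m\le N-M}H\!\left(\frac{g(m)}M,\frac{g(m+M)}M\right).\tag{3}$$

**Theorem 1.** *There is an absolute constant $c$ such that every network satisfies*

$$\alpha-cM^{-1/6}\le\mathcal R\le\alpha+3M^{-1/2}.$$

*The upper bound is witnessed by a coverage function.*

The proof is in Appendices A and B. To evaluate the formula, define the *disparity* of a network as its largest rate divided by its smallest. Let

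$$\beta(\kappa)=\begin{cases}1-1/e,&1\le\kappa\le2,\\[4pt]1-\dfrac{e^{-x_\kappa}}{(\kappa-1)x_\kappa^2},&\kappa>2,\end{cases}\qquad x_\kappa=\frac{1+\sqrt{1+4\kappa}}{2\kappa}.$$

**Theorem 2.** *Fix $\kappa\ge1$.*

*(a) Every network of disparity at most $\kappa$ satisfies*

$$\mathcal R\ge\beta(\kappa)-cM^{-1/6}-\tfrac12\sqrt{L/M}.$$

*(b) There are networks with at most two classes, disparity at most $\kappa$, and $M\to\infty$, for which $\mathcal R\to\beta(\kappa)$.*

*(c) If $\kappa>2$, there are two-class networks of disparity at most $\kappa$ with $M\to\infty$, and coverage functions on them, for which*

$$\lim\frac{\mathbb E\,\mathcal C(\mathcal T^*)}{\mathbb E\,\mathcal C(\mathcal T_{OPT})}<1-\frac1e.$$

The proof is in Appendix C. Part (a) is useful when the average quota is large. The next result has no such restriction.

**Theorem 3.** *Let $1\le\lambda\le1/\ln2$ and $a=1-e^{-1/\lambda}$. If every rate is at most $\lambda M/N$, then*

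$$\mathcal R\ge1-a\,e^{1/a-2}.$$

*For each such $\lambda$, this constant is the best possible. In particular, for equal rates,*

$$\mathcal R\ge1-\left(1-\frac1e\right)e^{-(e-2)/(e-1)}=0.5838\ldots.$$

The proof is in Appendix D.

### C. Analysis of Performance Guarantee

Formula (3) describes the worst metric. It first presents $m$ decoys that overlap the optimal set, and then presents the $M$ optimal locations. The accepted decoys leave a fraction of about $e^{-g(m)/M}$ uncovered. The optimal locations then compete for the remaining places, and $g(m+M)-g(m)$ of them are accepted on average. Theorem 1 says that adaptive interleaving and unequal gains cannot do appreciably more harm.

This explains the factor two. Suppose the quotas are large and the first class closes after $\tau M$ inspections, where $\tau\le1$. With disparity at most two, the last class closes within about $\tau M$ further inspections. Once rejections have begun, the $M$ optimal locations are therefore numerous enough to fill essentially every remaining place. The loss is then $H(x,1)=xe^{-x}\le1/e$.

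Beyond the threshold, the guarantee declines gradually.

| Disparity $\kappa$ | $\le2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $\beta(\kappa)$ | 0.632 | 0.606 | 0.572 | 0.541 | 0.515 |

The large network of [1] has rates $0.4$ and $0.6$, with overall rate $0.5$. Its disparity is $1.5$, which lies below the threshold. At its actual size, Theorem 3 applies with $\lambda=1.2$ and gives $0.551$ for every metric of Section II.

## V. SCOPE OF THE MODEL

### A. Class-Dependent Metrics

Our model includes the weighted frame cost of [1] when the weights are equal, with the quotas counting discarded sensors. It does not include JGS run with class-dependent weights.

Some restriction of this kind is necessary. Take two equally large classes with unit quotas, and targets $A,B,B'$ worth $1,1,\varepsilon$, with $\varepsilon<1$. A class-2 sensor covers $A$. A class-1 sensor covers $A$ and $B'$ at an odd location, and $B$ at an even one. With probability tending to one as $N\to\infty$, JGS obtains $1+\varepsilon$ while the optimum is $2$.

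Bounded dependence can be handled by ignoring it during selection. If the true metric always lies between $\theta\mathcal C$ and $\mathcal C$, then JGS run on $\mathcal C$ retains our guarantees multiplied by $\theta$. For the weighted frame cost, one can take $\theta=(w_{\min}/w_{\max})^2$.

### B. General Matroids

Theorem 1 also holds when the elements of any rank-$M$ matroid are assigned to the locations by a random bijection. A label is then a matroid element, and it is closed when it is spanned by the accepted elements. The proofs apply unchanged, with $R_j$ the rank of the first $j$ labels.

For uniformly dense matroids, $q_j\ge1-R_{j-1}/M$; see the proof of [12, Lemma 3.1]. This is the only additional fact needed for the lower bound in Appendix D. The constant $0.5838\ldots$ therefore holds for these matroids too.

## VI. CONCLUSION

For metrics that depend only on locations, we determined the worst-case ratio of JGS under random deployment, up to a vanishing error. With $o(M)$ classes, quotas cost nothing in the asymptotic guarantee as long as the rates differ by at most a factor of two, and this factor is sharp.

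The constant $0.5838\ldots$ is sharp against the unconstrained optimum. We do not know whether equal rates with small quotas give $1-1/e$ against the optimum of (P1).

## APPENDIX A: REDUCTION TO A SCHEDULING PROBLEM

In this appendix, $X_1,\ldots,X_N\in[0,1]$ is any adapted process on a finite probability space whose conditional means $q_j=\mathbb E_jX_j$ satisfy (2), with $q_{N+1}=0$. This covers the acceptance indicators, and also any deterministic non-increasing sequence.

A *schedule* is a sequence $b_1,\ldots,b_N\in\{0,1\}$ with exactly $M$ zeros, in which $b_j$ is determined before step $j$. Zeros will represent inspections of optimal locations. Let $n_j$ be the number of zeros among $b_j,\ldots,b_N$.

Put $W_j(0)=0$. For $1\le n\le N-j+1$, define

$$W_j(n)=\min\left\{q_j+\mathbb E_jW_{j+1}(n-1),\ \ \mathbb E_j\!\left[X_j+\left(1-\frac{X_j}n\right)W_{j+1}(n)\right]\right\}.\tag{4}$$

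The second option is omitted when $n=N-j+1$. The first option and (2) show by induction that

$$0\le W_j(n)\le nq_j.\tag{5}$$

Set $V=W_1(M)/M$. Choose $b_j=0$ or $1$ according as the first or second option is used to attain the minimum. This gives a schedule with

$$V=\mathbb E\sum_jX_jr_j,\tag{6}$$

where $r_1=1/M$, $r_{j+1}=(1-b_jX_j/n_j)r_j$ while $n_{j+1}\ge1$, and $r_{j+1}=0$ afterwards. The sequence $r_j$ is non-increasing and satisfies

$$n_jr_j=1-\sum_{l<j}(1-b_l+b_lX_l)r_l.\tag{7}$$

**Lemma 1.** *Take any schedule, a constant $\Phi_1$, and numbers $\rho_j\ge0$ determined before step $j$. Suppose that, whenever $n_j\ge1$,*

$$\Phi_j:=\Phi_1-\sum_{l<j}(1-b_l+b_lX_l)\rho_l\le n_j\rho_j.\tag{8}$$

*Then $\mathbb E\sum_jX_j\rho_j\ge\Phi_1V$.*

*Proof.* Write $V_j(n)=W_j(n)/n$ and $V_j(0)=0$. We prove by backward induction that

$$\mathbb E_j\sum_{l\ge j}X_l\rho_l\ge\Phi_jV_j(n_j).$$

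This is immediate if $n_j=0$ or $\Phi_j\le0$. Otherwise, put $n=n_j$. By induction, the left side is at least

$$\begin{cases}q_j\rho_j+(\Phi_j-\rho_j)\,\mathbb E_jV_{j+1}(n-1),&b_j=0,\\[2pt]\mathbb E_j\big[X_j\rho_j+(\Phi_j-X_j\rho_j)V_{j+1}(n)\big],&b_j=1.\end{cases}$$

By (2) and (5), $\mathbb E_jV_{j+1}(n-1)\le q_j$ and $V_{j+1}(n)\le1$. Both expressions are therefore non-decreasing in $\rho_j$. Replacing $\rho_j$ by its lower bound $\Phi_j/n$ gives $\Phi_j/n$ times the corresponding option in (4). ∎

**Lemma 2.** *If $X_j=q_j$ is deterministic, then*

$$V=1-\max_{0\le m\le N-M}\ \prod_{j\le m}\left(1-\frac{q_j}M\right)\left(1-\frac1M\sum_{j=m+1}^{m+M}q_j\right).$$

*Proof.* We show by backward induction that, from each state $(j,n)$, some minimizing schedule has its $n$ zeros consecutive. If the second option in (4) attains the minimum, the induction hypothesis gives this directly.

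Suppose it does not, and follow the first option by a continuation given by the induction hypothesis. We are done if $n=1$ or that continuation begins with a zero. Otherwise, the second option is available at $(j,n)$. With $w=W_{j+2}(n-1)$, the first option equals

$$q_j+q_{j+1}+\left(1-\frac{q_{j+1}}{n-1}\right)w.$$

The second is at most $q_j+(1-q_j/n)(q_{j+1}+w)$. The difference between these two expressions is

$$\frac{q_j(q_{j+1}+w)}n-\frac{q_{j+1}w}{n-1}\ \ge\ \frac{q_{j+1}\big((n-1)q_{j+1}-w\big)}{n(n-1)}\ \ge\ 0,$$

by (5) and monotonicity of $q_j$. Thus the second option attains the minimum, a contradiction.

Evaluating (6) for $m$ ones followed by $M$ zeros gives the formula. ∎

**Lemma 3.** *For the acceptance indicators of JGS, $\mathcal R\ge V$.*

*Proof.* Fix $\mathcal O$ with $|\mathcal O|=M$ and $\mathcal C(\mathcal O)=\mathcal C_{\max}$. Let $b_j=0$ exactly when $v_j\in\mathcal O$, and let $\rho_j$ be the gain of $v_j$ when inspected.

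Before step $j$, each of the $n_j$ uninspected members of $\mathcal O$ has gain at most $\rho_j$. A member rejected at step $l<j$ has gain at most $\rho_l$, by submodularity. Hence (1) gives

$$\mathcal C_{\max}\le\sum_{l<j}X_l\rho_l+\sum_{l<j}(1-b_l)(1-X_l)\rho_l+n_j\rho_j.$$

This is (8) with $\Phi_1=\mathcal C_{\max}$. Since $\mathcal C(\mathcal T^*)=\sum_jX_j\rho_j$, Lemma 1 applies. ∎

## APPENDIX B: PROOF OF THEOREM 1

From now on, $X_j$ denotes the acceptance indicator. Write $\bar q_j=\mathbb Eq_j=g(j)-g(j-1)$. We first control the fluctuations, and then prove the two bounds.

**Lemma 4.** *For all $j$, $\operatorname{Var}R_j\le M$. For positive integers $J$ and $w$,*

$$\sum_{j\le J}\mathbb E|q_j-\bar q_j|\le w+\frac{2J\sqrt M}w.$$

*Proof.* Reveal the labels one at a time. Given the first $l-1$ labels, consider the conditional mean of $R_j$ as a function of label $l\le j$.

This function has the same value for all closed labels, since they are interchangeable. Any two of its values differ by at most one. Indeed, the two conditional arrangements can be coupled by a transposition, which replaces at most one of the first $j$ labels by another and changes $R_j$ by at most one.

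The $l$-th increment of the Doob martingale thus has conditional variance at most $q_l$. Summing gives $\operatorname{Var}R_j\le g(j)\le M$.

Next, put $s_j=\mathbb E_j[R_{j+w-1}-R_{j-1}]/w$. By (2), $s_j\le q_j$. Telescoping gives

$$\sum_{j\ge1}(\bar q_j-\mathbb Es_j)=\frac1w\sum_{l=0}^{w-1}g(l)\le\frac w2.$$

The variance bound gives $\mathbb E|s_j-\mathbb Es_j|\le2\sqrt M/w$. The claim follows from

$$|q_j-\bar q_j|\le(q_j-s_j)+|s_j-\mathbb Es_j|+(\bar q_j-\mathbb Es_j).\qquad∎$$

*Lower bound.* Let $J=\min(N,\lceil M^{7/6}\rceil)$. Define $\tilde q_j=\bar q_j$ for $j\le J$, and $\tilde q_j=0$ afterwards. Let $\widetilde V$ be the value of Appendix A for this deterministic sequence.

We claim that

$$\widetilde V\ge\alpha-M^{-1/6}.\tag{9}$$

In Lemma 2, use $1-u\le e^{-u}$. A term with $m+M\le J$ is then at most $1-\alpha$. Any other term has $J<N$ and is at most

$$e^{-g(J-M)/M}\le1-\alpha+\frac{g(J)-g(J-M)}M\le1-\alpha+\frac MJ.$$

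The first inequality uses (3) at $m=J-M$, and the second uses concavity. This proves (9).

Now take the schedule in (6) for the actual acceptance process, and set

$$D_1=\max_{0\le k\le J}\sum_{j\le k}b_j(X_j-\bar q_j),\qquad D_2=\max_{0\le k\le J}\sum_{j\le k}(\bar q_j-X_j).$$

The martingales $\sum_jb_j(X_j-q_j)$ and $\sum_j(q_j-X_j)$ have second moments at most $\sum_j\bar q_j=M$. Doob's inequality and Lemma 4, with $w=\lceil M^{5/6}\rceil$, give

$$\mathbb ED_1+\mathbb ED_2=O(M^{5/6}).$$

Fix an outcome. Since $r_j$ is non-increasing and lies in $[0,1/M]$, summation by parts gives, for $k\le J$,

$$\sum_{j\le k}b_j(X_j-\bar q_j)r_j\le\frac{D_1}M,\qquad\sum_{j\le J}(\bar q_j-X_j)r_j\le\frac{D_2}M.$$

Take $\Phi_1=1-D_1/M$, with $\rho_j=r_j$ for $j\le J$ and $\rho_j=1$ afterwards. By the first inequality and (7), these numbers satisfy (8) for the deterministic sequence $\tilde q$ and the realized schedule. Lemma 1 and the second inequality yield

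$$\sum_jX_jr_j\ge\sum_{j\le J}\bar q_jr_j-\frac{D_2}M\ge\widetilde V-\frac{D_1+D_2}M.$$

Taking expectations and using (6), (9), and Lemma 3 proves $\mathcal R\ge\alpha-O(M^{-1/6})$.

*Upper bound.* Let $m$ attain the maximum in (3). Take independent uniform variables $Z_0,\ldots,Z_m$ on $\{1,\ldots,M\}$. Associate events with the locations in this order:

1. the $m$ decoys $\{Z_l=1\}$, for $1\le l\le m$;
2. the $M$ blocks $\{Z_0=k\}$, for $1\le k\le M$;
3. empty events at the remaining locations.

Let $\mathcal C(\mathcal T)$ be the probability of the union of the events in $\mathcal T$. The blocks give $\mathcal C_{\max}=1$.

After $t$ decoys have been accepted, every uninspected decoy and every block has gain $(1-1/M)^t/M$. Accepting a block does not change the gains of other blocks. The locations are therefore inspected in the listed order, and

$$1-\mathcal C(\mathcal T^*)=\left(1-\frac1M\right)^{R_m}\left(1-\frac{R_{m+M}-R_m}M\right).$$

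Replacing the first factor by $e^{-R_m/M}$ changes this by at most $1/M$. Both partial derivatives of $H$ have absolute value at most one on its domain, and $\mathbb E|R_j-g(j)|\le\sqrt M$. Hence $\mathbb E\,\mathcal C(\mathcal T^*)\le\alpha+3/\sqrt M$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Define the concave function

$$G(s)=\sum_i\min\left(\frac{M_i}M,\frac{sN_i}N\right).$$

**Lemma 5.** *For $0\le j\le N$, we have $0\le G(j/M)-g(j)/M\le\frac12\sqrt{L/M}$.*

*Proof.* The variable $Y=Y_{ij}$ has mean $\mu=jN_i/N$ and variance at most $\mu$. With $d=|\mu-M_i|$,

$$0\le\min(M_i,\mu)-\mathbb E\min(M_i,Y)=\frac{\mathbb E|Y-M_i|-d}2\le\frac{\sqrt{\mu+d^2}-d}2\le\frac{\sqrt{M_i}}2.$$

The last step uses $\mu\le M_i+d$ and $M_i\ge1$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

*Part (a).* The function $H$ is non-decreasing in its first argument and 1-Lipschitz in its second. By Theorem 1 and Lemma 5, it suffices to prove

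$$H(G(s),G(s+1))\le1-\beta(\kappa)\qquad(s\ge0).\tag{10}$$

Put $\tau=(N/M)\min_i(M_i/N_i)$. Then $G(s)=s$ for $s\le\tau$, and $G(s)=1$ for $s\ge\kappa\tau$. On $[0,\tau]$, the left side of (10) has derivative

$$e^{-s}\big(G(s+1)-G(s)-G'(s+1)\big)\ge0$$

except at finitely many points. We may therefore assume $s\ge\tau$. Write $t=G(s)$, so that $\tau\le t\le\min(s,1)$.

If $s+1\ge\kappa\tau$, the left side of (10) is $te^{-t}\le1/e$. Otherwise,

$$1<\kappa\tau-s\le(\kappa-1)t,$$

which is possible only if $\kappa>2$. In that case, concavity gives

$$G(s+1)-t\ge\frac{1-t}{\kappa\tau-s}\ge\frac{1-t}{(\kappa-1)t}.$$

Thus the left side of (10) is at most

$$h(t)=e^{-t}\,\frac{\kappa t-1}{(\kappa-1)t}.$$

For $t>1/\kappa$, the logarithmic derivative of $h$ is $-1+1/(t(\kappa t-1))$. Its maximum is therefore at the root $x_\kappa$ of $\kappa t^2-t-1=0$, where $h(x_\kappa)=1-\beta(\kappa)$. Since $x_\kappa<1$, this value exceeds $h(1)=1/e$. This proves (10).

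*Part (b).* For $\kappa\le2$, take one class with $N=2M$, and use $m=M$ in (3).

For $\kappa>2$ and $1/\kappa<x<1$, put $p=(1-x)/((\kappa-1)x)$. Consider the two-class networks

$$N=M^2,\qquad N_2=\lceil pN\rceil,\qquad M_2=\lfloor\kappa pxM\rfloor,\tag{11}$$

with $N_1=N-N_2$ and $M_1=M-M_2$. Since $(1-p)x+\kappa px=1$, their disparity is at most $\kappa$ for large $M$. By Lemmas 4 and 5, $R_{\lfloor sM\rfloor}/M$ converges in mean to

$$G_\infty(s)=\min\{s,\ x+p(s-x),\ 1\}.$$

Take $x=x_\kappa$. Then $(\kappa-1)x=1+1/x-x>1$, so $G_\infty(x+1)=x+p$. Using $m=\lfloor xM\rfloor$ in (3) gives

$$\limsup\mathcal R\le1-e^{-x}(1-p)=\beta(\kappa).$$

Part (a) supplies the matching lower bound.

*Part (c).* Use (11) with $x=1-\varepsilon$, for a small fixed $\varepsilon>0$. Put

$$z=\frac{\kappa-2}{\kappa-1},\qquad m=\lfloor xM\rfloor,\qquad k=M-m,\qquad m'=\lceil\kappa M\rceil.$$

Then $px=\varepsilon(1-z)$. Take $Z_0,\ldots,Z_m$ as in Appendix B, and further independent uniform variables $Z'_1,\ldots,Z'_{m'}$ on $\{1,\ldots,k\}$. Define a coverage function from the following events, in this order:

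1. the $m$ decoys $\{Z_l=1\}$;
2. the blocks $\{Z_0=l\}$ for $l\le m$;
3. the $m'$ decoys $\{Z_0>m,\ Z'_l=1\}$;
4. $\lceil\sqrt M\rceil$ copies of each block $\{Z_0=l\}$ with $l>m$;
5. empty events at the remaining locations.

Every nonempty event has probability $1/M$. While any of the first three groups is being inspected, all uninspected events in groups 1–4 have equal gain. These three groups are therefore inspected in order.

In the limit, the numbers accepted from them, divided by $M$, are $x$, $px$, and $1-x-px=\varepsilon z$. The remaining $o(M)$ selections contribute $o(1)$. Consequently,

$$1-\mathbb E\,\mathcal C(\mathcal T^*)\longrightarrow e^{-x}\big(x-px+\varepsilon e^{-z}\big)=\frac1e\Big(1+\varepsilon(z+e^{-z}-1)+O(\varepsilon^2)\Big).$$

Since $z>0$, this exceeds $1/e$ for sufficiently small $\varepsilon$.

With probability tending to one, every block in group 4 has a copy in class 2. Choose one such copy of each, together with all of group 2. This set covers the whole space. With high probability, its class counts are $(1-p)xM+o(M)$ and $(px+\varepsilon)M+o(M)$, which equal $M_1+o(M)$ and $M_2+o(M)$. Removing and adding $o(M)$ locations makes it feasible. Hence $\mathbb E\,\mathcal C(\mathcal T_{OPT})\to1$. ∎

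## APPENDIX D: PROOF OF THEOREM 3

Put $\Lambda=\lambda M$, and let $k=M-R_{j-1}$ be the number of unfilled places before step $j$. An open class with $k_i$ unfilled places has

$$N_i-M_i+k_i\ge k_iN_i/M_i\ge k_iN/\Lambda$$

uninspected locations. Therefore,

$$q_j\ge k/\Lambda.\tag{12}$$

Let $u=1-1/\Lambda$, $a_n=1-u^n$, and $S_n(k)=n-ka_n$. For $n\ge1$ and $0\le k\le M$, define

$$\theta_n=1-\frac1n,\qquad U_n(k)=\max_{0\le t\le k}\theta_n^{\,t}S_n(k-t),$$

with $0^0=1$ and $U_0(k)=0$.

**Lemma 6.** *For $n\ge1$, $1\le k\le M$, and $k/\Lambda\le q\le1$,*

$$U_n(k)\ge\theta_nU_n(k-1),\tag{13}$$

$$U_n(k)\ge(1-q)\big(1+U_{n-1}(k)\big)+qU_{n-1}(k-1).\tag{14}$$

*Proof.* Inequality (13) follows from the definition. The definition also gives $U_{n-1}(k-1)\le1+U_{n-1}(k)$. It therefore suffices to prove (14) for $q=k/\Lambda$.

For this $q$, direct substitution gives

$$S_n(k)=(1-q)\big(1+S_{n-1}(k)\big)+qS_{n-1}(k-1).\tag{15}$$

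This settles $n=1$. For the remaining cases, put $c_n=a_n/n$ and

$$d_n(l)=\theta_nS_n(l-1)-S_n(l)=c_n(l-1)-u^n.$$

The function $d_n$ is increasing and $d_n(0)<0$. Telescoping the expression maximized in $U_n(k)$ shows that

$$U_n(k)=S_n(k)+\sum_{i=0}^{k-1}\theta_n^{\,i}\,d_n(k-i)^+.$$

Since $\theta_n\ge\theta_{n-1}$, equation (15) reduces (14) to

$$d_n(l)^+\ge(1-q)d_{n-1}(l)^++q\,d_{n-1}(l-1)^+\qquad(1\le l\le k).\tag{16}$$

Write $y=d_{n-1}(l)/c_{n-1}\le k$. If $y\le0$, the right side of (16) vanishes. Otherwise, it equals

$$c_{n-1}\big(y-q\min(y,1)\big)\le c_{n-1}(y-y/\Lambda)=u\,d_{n-1}(l).$$

Finally, $\Lambda c_n$ is the average of $1,u,\ldots,u^{n-1}$, while $\Lambda uc_{n-1}$ is the average of $u,\ldots,u^{n-1}$. Thus $uc_{n-1}\le c_n$, which gives $u\,d_{n-1}(l)\le d_n(l)$ and proves (16). ∎

We now show by backward induction that

$$W_j(n)\ge n-U_n(k),\qquad k=M-R_{j-1}.$$

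This is immediate if $n=0$ or $k=0$. Otherwise, the two options in (4) are at least

$$n-(1-q_j)\big(1+U_{n-1}(k)\big)-q_jU_{n-1}(k-1)$$

and

$$n-(1-q_j)U_n(k)-q_j\theta_nU_n(k-1),$$

respectively. By (12) and Lemma 6, both are at least $n-U_n(k)$.

Since $a_M\ge a$, Lemma 3 gives

$$\mathcal R\ge1-\frac{U_M(M)}M\ge1-\max_{0\le x\le1}e^{-x}\big(1-a(1-x)\big).$$

For $a\ge1/2$, the maximum occurs at $x=2-1/a$ and equals $ae^{1/a-2}$. This proves the lower bound.

For sharpness, take $M$ classes with unit quotas and $N=\lfloor\lambda M^2\rfloor$. Give the first $M-1$ classes size $M$, and assign the remaining locations to the last class. Every rate is at most $1/M\le\lambda M/N$.

For fixed $s$, a class of size $M$ is absent from the first $\lfloor sM\rfloor$ labels with probability tending to $e^{-s/\lambda}$. Hence $g(\lfloor sM\rfloor)/M\to1-e^{-s/\lambda}$. Choose $s$ with $1-e^{-s/\lambda}=2-1/a$. The corresponding term in (3) tends to $ae^{1/a-2}$, so Theorem 1 gives the matching upper bound. ∎
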